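\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ol}{\overline}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Throughput-Optimal Scheduling with Additive Service Regularity Guarantees in Non-Fading Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time flows benefit from evenly spaced service, but a heavily loaded network has little spare capacity with which to arrange it. Under general interference, existing guarantees for throughput-optimal scheduling allow the variance of the inter-service time to be comparable to its squared mean at \emph{every} link. We show that, in non-fading networks, the total irregularity can instead be bounded in terms of the number of interference constraints. Let $d$ be the largest number of independent constraints that can be tight at one point of the capacity region. We design a throughput-optimal maximum-weight policy under which the normalized variances of the inter-service times, \emph{summed over all $L$ links}, are $O(d\log^4(4L/\lambda_{\min}))$, where $\lambda_{\min}$ is the smallest arrival rate. This holds for every interference model and every arrival rate vector in the interior of the capacity region, however close to its boundary. The bound is optimal in the worst case up to the logarithmic factor.

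For an $N\times N$ switch, and for any $N$-node network with node-exclusive interference, $d\le 2N$. Thus, in a switch whose arrival rates are at least inverse-polynomial in $N$, the normalized second moment averaged over links is $1+O(N^{-1}\log^4N)$, where $1$ corresponds to periodic service. The proof combines randomly offset clocks, a compression property of maximum-weight scheduling, and a steady-state argument across time scales.
\end{abstract}

\section{Introduction}

Streaming, control and monitoring applications need their packets to be served at evenly spaced times. Maximum-weight scheduling \cite{TE} stabilizes every supportable load, but it offers no control over this spacing. Li, Li and Eryilmaz \cite{LLE} posed the problem of achieving both goals under general interference. They measured the regularity of a link by the normalized second moment of its inter-service time, which equals $1$ for periodic service and is close to $2$ for memoryless service at a low rate. Their Regular Service Guarantee (RSG) Algorithm adds the time-since-last-service (TSLS) to the queue-length in the weight. It is throughput-optimal, and its regularity is within a factor of a lower bound. The factor is two in the most favorable cases. In their simulations the gap closed for a symmetric single-hop network and a symmetric switch without fading, and stayed open under asymmetric traffic.

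Constant factors also prevail in the later work on age of information, a metric that is essentially the mean TSLS. Factor-two guarantees are known for single-hop networks with throughput constraints \cite{KSM}, and for general interference without them \cite{TKM}. More is known for a single server: the golden ratio schedule gives the factor $9/8$ \cite{BBNS}, and nearly periodic schedules exist at full load when all rates are small \cite{KST,FHV}. Under matroid constraints, every inter-service time can be kept within twice its mean \cite{MMNS}. For switches, the low-jitter decomposition of \cite{KKLS} requires a speedup in general. To our knowledge, no earlier result shows that throughput optimality is compatible with nearly periodic service at most links of a switch with heterogeneous traffic.

The difficulty is that, near the boundary of the capacity region, almost every slot must saturate many overlapping constraints. Periods cannot be rounded to convenient values, and moving one transmission may force a chain of others to move. We show that the total damage is nevertheless small whenever the constraints are few compared with the links. Our results, all for non-fading networks, are as follows.

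\noindent$\bullet$ We define the \emph{interference rank} $d$ of a network (cf. Section~\ref{sec:model}). It equals $1$ for a single-hop network. It is at most $2N$ for an $N\times N$ switch and for node-exclusive interference on $N$ nodes, although these networks can have on the order of $N^2$ links.

\noindent$\bullet$ We design a policy that solves one maximum-weight problem per slot, with weights formed from a randomly offset clock and the TSLS (cf. Section~\ref{sec:alg}). Combined with a rate estimator, it is throughput-optimal without prior knowledge of the traffic.

\noindent$\bullet$ We prove that the normalized variances under this policy sum to $O(d\log^4(4L/\lambda_{\min}))$ at every supportable load, and that $\Omega(d)$ is unavoidable in the worst case (cf. Section~\ref{sec:regular}). The earlier guarantees for general interference permit a sum of order $L$.

\noindent$\bullet$ We determine the optimal value of the objective of \cite{LLE}, for arbitrary asymmetric traffic, up to an additive term of this size times the largest link weight. For large switches with unit weights and all arrival rates at least of order $1/N$, the resulting approximation factor tends to one.

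Several ingredients come from earlier work. Weights based on virtual clocks or credits appear in \cite{Zhang,KamSiu}, and are combined with ages in \cite{KSM}. Independent random offsets were used for a single server in \cite{KST}. Our treatment of very long inter-service times adapts the drift argument of \cite{LLE}. Our concentration argument borrows sample compression \cite{FW,CC} and offset empirical processes \cite{LRS} from learning theory and optimization.

\section{System Model}\label{sec:model}

We use the model of \cite{LLE} without fading. There are $L$ links, and time is slotted with $t\in\{0,1,\dots\}$. In each slot the scheduler selects $\mb S[t]$ from a set $\mc S\subseteq\{0,1\}^L$ of feasible schedules. We assume only that each single link is feasible and that every subset of a feasible schedule is feasible. The capacity region $\mc R$ is the convex hull of $\mc S$.

The arrivals $A_l[t]\in\{0,\dots,A_{\max}\}$ are i.i.d.\ over time with mean $\lambda_l>0$, and
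\[
Q_l[t+1]=(Q_l[t]+A_l[t]-S_l[t])^+ .
\]
The system is \emph{stable} if the time average of $\bE[Q_l[t]]$ remains bounded for every $l$. A policy is \emph{throughput-optimal} if it stabilizes every $\bs\lambda\in\Int(\mc R)$.

As in \cite{LLE}, a link is \emph{served} whenever it is scheduled, and its TSLS counter obeys $T_l[t+1]=(T_l[t]+1)(1-S_l[t])$. We write $\bE[\psi(\ol I_l)]$ for the long-run average of a function $\psi$ over the inter-service times of link $l$. We consider policies under which the frequencies of the schedules and the first two moments of $\ol I_l$ exist almost surely, the second possibly being infinite. The \emph{service rate} and the \emph{normalized variance} of link $l$ are
\[
\mu_l\triangleq\frac{1}{\bE[\ol I_l]},\qquad
v_l\triangleq\frac{\Var(\ol I_l)}{(\bE[\ol I_l])^2}=\bE\big[(\mu_l\ol I_l-1)^2\big].
\]
Stability implies $\bs\mu\in\mc R$ and $\bs\mu\ge\bs\lambda$. For link weights $\beta_l\ge0$, the objective of \cite{LLE} is
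\begin{equation}\label{eq:J}
J\triangleq\sum_{l=1}^L\beta_l\frac{\lambda_l}{\mu_l}\,\frac{\bE[\ol I_l^2]}{(\bE[\ol I_l])^2}
=\sum_{l=1}^L\beta_l\frac{\lambda_l}{\mu_l}(1+v_l).
\end{equation}
We will bound $\sum_l v_l$ in terms of the following quantity. The \emph{support} of a face of $\mc R$ is the set of links that have a positive rate at some point of the face.

\begin{definition}[Interference Rank]
The interference rank of the network is
\[
d\triangleq\max\{|\supp\mc F|-\dim\mc F:\ \mc F\text{ is a nonempty face of }\mc R\}.
\]
\end{definition}

Equivalently, $d$ is the largest number of linearly independent constraints that are tight at a point of $\mc R$, after the links with zero rate are deleted. Each schedule is a vertex of $\mc R$, so it contains at most $d$ links. In particular, $1\le d\le L$, and $\|\bs\mu\|_1\le d$ for all $\bs\mu\in\mc R$.

\begin{lemma}\label{lem:rank}
The interference rank satisfies the following bounds.
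\begin{enumerate}
\item $d=1$ for a single-hop network, and $d\le2N$ for an $N\times N$ switch.
\item $d\le k$ for a perfect conflict graph with $k$ maximal cliques.
\item $d\le k$ if the links are partitioned into $k$ cells, each cell serves at most one link per slot, and feasibility depends only on the set of active cells.
\item $d\le2N$ if $\mc S$ consists of the matchings of a graph with $N$ nodes (node-exclusive interference).
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rank}.
\end{IEEEproof}

Throughout the paper, $C$ denotes an absolute constant that may change from line to line.

\section{Algorithm Design for Nearly Periodic Service}\label{sec:alg}

\subsection{Inefficiency of Randomized and Clock-Based Scheduling}

Any rate vector $\bs\mu\in\mc R$ can be achieved by drawing schedules independently over time. The inter-service times are then geometric, so $v_l=1-\mu_l$ and $\sum_lv_l\ge L-d$.

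A natural alternative is to give each link a periodic sequence of due times and to favor the links that are most overdue. This fails when the clocks are synchronized. Consider a single-hop network with $n$ links of period $3n$ and $n$ links of period $2n$, all first due at time $0$. Serve the due links in order of due time, breaking ties in a fixed order that puts the first group ahead. The inter-service times in the second group then cycle through $n$, $2n$ and $3n$. Hence $\sum_lv_l=L/12$, although $d=1$.

\subsection{The Dithered Regular Service Policy}

We break the synchronization by adding a random offset, or \emph{dither}, to each clock. Fix a rational target $\bs\mu\in\Int(\mc R)$ and let
\[
p_l\triangleq1/\mu_l,\qquad K\triangleq\lceil4L/\mu_{\min}\rceil,\qquad F\triangleq K^6,\qquad\gamma\triangleq L^{-3}.
\]

\begin{definition}[Dithered Regular Service (DRS) Algorithm]
Start from $X_l[0]=T_l[0]=0$ and update the credit of link $l$ by $X_l[t+1]=X_l[t]+\mu_l-S_l[t]$. Divide time into frames of $F$ slots. At the start of each frame, draw independent dithers $\phi_l$, uniform on $[0,1)$, and keep them for that frame. In slot $t$, form the weights
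\[
y_l[t]\triangleq p_l\big(X_l[t]+\phi_l[t]\big)+b_l[t],\qquad b_l[t]\triangleq\gamma\mu_lT_l^2[t],
\]
and select $\mb S[t]\in\argmax_{\mb S\in\mc S}\mb y[t]\cdot\mb S$, using a fixed rule to break ties.
\end{definition}

The first term of the weight is the time by which the link is overdue on its dithered clock, and it may be negative. The small TSLS term guards against very long inter-service times.

\begin{proposition}\label{prop:bounded}
Under the DRS Algorithm, $|X_l[t]|$ and $T_l[t]$ are bounded by a deterministic constant, uniformly for $\bs\mu$ in any compact subset of $\Int(\mc R)$. Hence link $l$ has service rate exactly $\mu_l$, and the system is stable if $\lambda_l<\mu_l$ for all $l$.
\end{proposition}
\begin{IEEEproof}
Suppose that $\mc R$ contains the cube of radius $\epsilon$ around $\bs\mu$. Then $\mb y[t]\cdot(\bs\mu-\mb S[t])\le-\epsilon\|\mb y[t]\|_1$. Consider the Lyapunov function $V\triangleq\sum_l(\frac12p_lX_l^2+b_l)$. In one slot, its $l$-th term increases by at most
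\[
p_lX_l(\mu_l-S_l)+\tfrac12p_l-b_lS_l+\gamma\mu_l(2T_l+1).
\]
Substituting $p_lX_l=y_l-p_l\phi_l-b_l$ gives
\[
V[t+1]-V[t]\le-\epsilon\|\mb y\|_1+\sum_l\Big(\tfrac32p_l+\gamma\mu_l(2T_l+1)-\gamma\mu_l^2T_l^2\Big).
\]
The right side is bounded above, and it is negative outside a bounded set of states $(\mb X,\mb T)$. Both facts hold uniformly on compact sets of targets, which proves the first claim. Consequently, link $l$ is served at least $\mu_ln-c$ times in any $n$ consecutive slots, for a constant $c$. Lindley's formula gives
\begin{equation}\label{eq:lindley}
Q_l[t]\le Q_l[0]+c+\max_{0\le k\le t}\sum_{i=k}^{t-1}(A_l[i]-\mu_l).
\end{equation}
The maximum has bounded mean, since the increments are bounded and have negative mean.
\end{IEEEproof}

When $\bs\lambda$ is unknown, the target can be learned. Let $\hat{\bs\lambda}[t]$ be the empirical arrival rate vector before slot $t$. Let $\hat\epsilon[t]$ be the largest $e\ge0$ such that $\hat{\bs\lambda}[t]+e\mb 1\in\mc R$, or zero if there is none, and put $\hat{\bs\mu}[t]\triangleq\hat{\bs\lambda}[t]+\frac12\hat\epsilon[t]\mb 1$. If $\hat\epsilon[t]>0$, then $\hat{\bs\mu}[t]$ is a rational interior point of $\mc R$.

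\begin{definition}[Adaptive DRS Algorithm]
Idle until the first slot with $\hat\epsilon[t]>0$, and then start the DRS Algorithm with target $\hat{\bs\mu}[t]$. Afterwards, restart it with target $\hat{\bs\mu}[t]$ whenever $\hat\epsilon[t]>0$ and the current target $\bs\mu$ satisfies $\|\bs\mu-\hat{\bs\mu}[t]\|_\infty>\hat\epsilon[t]/4$.
\end{definition}

\begin{proposition}\label{prop:adaptive}
The Adaptive DRS Algorithm is throughput-optimal. For every $\bs\lambda\in\Int(\mc R)$, almost surely it restarts finitely often and its final target satisfies $\bs\mu>\bs\lambda$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:adaptive}.
\end{IEEEproof}

\section{Service Regularity Analysis}\label{sec:regular}

We first show that a total normalized variance of order $d$ can be unavoidable. We then show that the DRS Algorithm never exceeds this order by more than a polylogarithmic factor.

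\subsection{Lower Bound Analysis}

\begin{proposition}\label{prop:lower}
(i) For every $N\ge2$, the $N\times N$ switch has an arrival rate vector in $\Int(\mc R)$ with $\lambda_{\min}\ge1/(20N)$ for which every stabilizing policy has $\sum_lv_l\ge(N-1)/25$.

(ii) For all integers $d$ and $L$ with $2\le d\le L/3$, there are a conflict graph with $L$ links and interference rank $d$, and an arrival rate vector in $\Int(\mc R)$ with $\lambda_{\min}\ge1/(7L)$, for which every stabilizing policy has $\sum_lv_l\ge(d-1)/125$.
\end{proposition}
\begin{IEEEproof}
(i) Place $\lfloor N/2\rfloor$ copies of $\left(\begin{smallmatrix}0.6&0.3\\0.3&0.6\end{smallmatrix}\right)$ on the diagonal of the rate matrix, and set all other entries to $1/(20N)$. A link with arrival rate $0.6$ must have $\mu_l\in[0.6,0.7]$. Its mean inter-service time is then at distance at least $1/3$ from every integer, so $v_l\ge0.6^2/9=1/25$. There are at least $N-1$ such links.

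(ii) Form $k=d-1$ triples of links $(a_i,b_i,c_i)$. All pairs of links conflict, except $\{a_i,b_i\}$ and $\{a_i,c_i\}$. The capacity region consists of the $\mb x\ge0$ with
\[
\sum_{i=1}^k\max\{x_{a_i},\,x_{b_i}+x_{c_i}\}+\sum_{\text{other }l}x_l\le1 .
\]
The linear constraints expressed by this inequality span a space of dimension $k+1$. Let $\delta=1/(6L)$, give each triple the rates $(3\delta,2\delta,\delta)$, and divide $1-3k\delta$ equally among the other links. All these constraints are tight at the resulting point $\mb x$, so the rank is $d$. Take $\bs\lambda=(1-\delta/100)\mb x$.

Fix a triple $(a,b,c)$. Stability of the other links implies that it occupies a fraction at most $\lambda_a+0.01\delta$ of the slots. It follows that
\[
2.99\delta\le\mu_a\le3.01\delta,\qquad1.99\delta\le\mu_b\le2.01\delta .
\]
Moreover, $b$ is served without $a$ at frequency at most $0.01\delta$, and $a$ without $b$ at frequency at most $1.01\delta$. Hence the inter-service intervals of $b$ that are also inter-service intervals of $a$ occur at frequency at least $(1.99-1.01-0.02)\delta=0.96\delta$. If such an interval has length $I$, then
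\[
\max\{|\mu_aI-1|,|\mu_bI-1|\}\ge\frac{\mu_a-\mu_b}{\mu_a+\mu_b}>\frac16 .
\]
Therefore $v_a+v_b\ge0.96/(3.01\cdot36)>1/125$. Summing over the triples completes the proof.
\end{IEEEproof}

The loss in (i) comes from rounding periods to integers. The loss in (ii) comes from interference and occurs at links with long periods. Taking $d=\lfloor L/3\rfloor$ shows that the average of $v_l$ need not vanish in arbitrary large networks.

\subsection{Upper Bound Analysis}

The main result of this paper is the following.

\begin{theorem}\label{thm:main}
In every non-fading network with interference rank $d$, and for every rational $\bs\mu\in\Int(\mc R)$, the DRS Algorithm almost surely satisfies
\[
\sum_{l=1}^L\frac{\Var(\ol I_l)}{(\bE[\ol I_l])^2}\le C\,d\,\log^4\frac{4L}{\mu_{\min}} .
\]
For every $\bs\lambda\in\Int(\mc R)$, the Adaptive DRS Algorithm almost surely satisfies the same bound with $\lambda_{\min}$ in place of $\mu_{\min}$.
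\end{theorem}

The proof attaches to each time a \emph{forecast} of the future services, which is exactly periodic at every link. We show that the forecasts are accurate on average, so the actual services must be nearly periodic too. Put
\[
\Lambda\triangleq\log K,\qquad H\triangleq K^4 .
\]

\emph{Steady state.} By Proposition~\ref{prop:bounded} and the rationality of $\bs\mu$, the state $(\mb X,\mb T)$ at the starts of frames is a finite Markov chain. It eventually enters a recurrent class. We fix such a class and use its stationary version, extended to all positive and negative times. For a bounded quantity $Z(t)$ determined by the trajectory as seen from the real time $t$, let
\[
\avg Z\triangleq\frac1F\int_0^F\bE[Z(t)]\,dt .
\]
Quantities defined for slots are evaluated at $\lceil t\rceil$. The function $\bE[Z(t)]$ has period $F$, so $\avg{Z(\cdot+s)}=\avg Z$ for every real $s$. By the ergodic theorem, $\avg Z$ is also the long-run time average of $Z$.

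\emph{Prices and forecasts.} Let $\sigma(\mb y)\triangleq\max_{\mb S\in\mc S}\mb y\cdot\mb S$. For a set $B$ of links, let $\mb y^B$ agree with $\mb y$ on $B$ and vanish elsewhere. The next lemma explains the role of the interference rank: the weights can be raised, without changing the maximum weight, to prices that are determined by only $2d$ links.

\begin{lemma}\label{lem:price}
There is a measurable map $\mb h:\mathbb R^L\to\mathbb R_+^L$ such that, for every $\mb y$,
\[
\mb h(\mb y)\ge\mb y,\qquad\sigma(\mb h(\mb y))=\sigma(\mb y),\qquad
\mb h(\mb y)=\mb h(\mb y^B)\ \text{ for some $B$ with }|B|\le2d .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:price}.
\end{IEEEproof}

The prices $\mb h[t]\triangleq\mb h(\mb y[t])$ are used only in the analysis. At a real time $t$, number the services of link $l$ consecutively by $j\in\mathbb Z$, with $j=0$ for the first service at or after $t$. Let $t+u_{l,j}(t)$ be the slot of service $j$. Writing $\bar t=\lceil t\rceil$, we define the forecast of $u_{l,j}(t)$ by
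\begin{equation}\label{eq:z}
z_{l,j}(t)\triangleq h_l[\bar t]-p_l\big(X_l[\bar t]+\phi_l[\bar t]\big)+(\bar t-t)+jp_l .
\end{equation}
It predicts a service whenever the clock term of the weight reaches the current price. Since $\mb h\ge\mb y$ and $b_l\ge0$,
\begin{equation}\label{eq:sign}
u_{l,j}(t)\ge0\quad\Longrightarrow\quad z_{l,j}(t)\ge0 .
\end{equation}
For real $s\in[1,H]$, the forecast error of link $l$ in the window $[t,t+s)$ is
\[
e_l(t,s)\triangleq\sum_j\frac{|z_{l,j}(t)-s|}{s}\,
\Big|\mb 1\{0\le u_{l,j}(t)<s\}-\mb 1\{0\le z_{l,j}(t)<s\}\Big| .
\]
We set
\[
\mc E(s)\triangleq\sum_l\avg{e_l(\cdot,s)},\qquad\mc E^*\triangleq\sup_{1\le s\le H}\mc E(s).
\]
The supremum is finite because the state and the prices are bounded.

The following two lemmas reduce the theorem to a bound on $\mc E^*$. The first shows that the TSLS term suppresses very long inter-service times while adding little to the selected weight.

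\begin{lemma}\label{lem:tail}
We have $\avg{\mb b\cdot\mb S}\le C$ and $\sum_l\bE\big[(\mu_l\ol I_l-1)^2\mb 1\{\ol I_l>H\}\big]\le C$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

\begin{lemma}\label{lem:gap}
For every link $l$,
\[
\bE\big[(\mu_l\ol I_l-1)^2\mb 1\{\ol I_l\le H\}\big]\le C\int_1^H\avg{e_l(\cdot,s)}\frac{ds}s .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\emph{Bounding the forecast error.} For a bounded function $f$ with compact support, define
\[
\mc D(f)\triangleq\Big\langle\sum_{l,j}f(z_{l,j})\Big\rangle-\|\bs\mu\|_1\int f .
\]
This linear functional measures how far the forecasts are from being evenly spread. It would vanish if the prices were independent of the dithers. We use the test functions
\[
f_s(z)\triangleq(1-z/s)\mb 1\{0\le z<s\},\qquad g_s(z)\triangleq(1-|z|/s)^+ .
\]

\begin{lemma}\label{lem:mw}
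For $1\le s\le H$, we have $\mc E(s)\le\mc D(f_s)+C$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:sign}, a service that lies in the window but is forecast outside it has $z_{l,j}\ge s$. Hence
\begin{equation}\label{eq:split}
\sum_le_l(t,s)=\frac1s\sum_{l,j:\,0\le u_{l,j}<s}(z_{l,j}-u_{l,j})-\sum_{l,j}f_s(u_{l,j})+\sum_{l,j}f_s(z_{l,j}).
\end{equation}
Services occur at total rate $\|\bs\mu\|_1$, so the last two terms together have average $\mc D(f_s)$.

To bound the first term, let $W[t]\triangleq\sigma(\mb y[t])$. Suppose that service $j\ge0$ of link $l$ occurs in slot $t'$. Then $X_l[t']=X_l[\bar t]+\mu_l(t'-\bar t)-j$, and so
\[
z_{l,j}(t)-u_{l,j}(t)=h_l[\bar t]-y_l[t']+b_l[t']+p_l\big(\phi_l[t']-\phi_l[\bar t]\big).
\]
We have $\mb h[\bar t]\cdot\mb S[t']\le W[\bar t]$ by Lemma~\ref{lem:price}, and $\mb y[t']\cdot\mb S[t']=W[t']$ by the scheduling rule. The sum of $z_{l,j}-u_{l,j}$ over the services in slot $t'$ is therefore at most
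\[
W[\bar t]-W[t']+\mb b[t']\cdot\mb S[t']+K\,\mb 1\{\bar t\text{ and }t'\text{ are in different frames}\}.
\]
Sum this over the integers $t'\in[t,t+s)$ and take the average. The number of these integers has mean $s$ as $t$ ranges over any unit interval. Thus both $W$ terms have average $s\avg W$ and cancel. The third term has average at most $Cs$ by Lemma~\ref{lem:tail}. The last has average at most $K(s+1)s/F\le s$. Dividing by $s$ proves the lemma.
\end{IEEEproof}

It remains to show that the prices cannot correlate strongly with the dithers. Lemma~\ref{lem:price} and a union bound alone would give an error of order $\sqrt{dL\Lambda}$. To remove the polynomial dependence on $L$, we also use the fact that accurate forecasts force the prices to move slowly.

\begin{lemma}\label{lem:shift}
(i) For $1\le s<2$, we have $\mc D(f_s)\le Cd\Lambda$.

(ii) For $1\le s\le H/2$ and $0<\eta\le1$, we have
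\[
\big|\mc D(g_s(\cdot\pm s))-\mc D(g_s)\big|\le6\eta\,\mc E^*+Cd\Lambda/\eta .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:shift}.
\end{IEEEproof}

We need one elementary fact. The function $G_{l,s}(\zeta)\triangleq\sum_jg_s(\zeta+jp_l)$ has period $p_l$ and mean $\mu_ls$. Almost everywhere, its derivative is $1/s$ times the difference between the numbers of points of an arithmetic progression in two intervals of equal length. That difference is at most one in absolute value. Also, $0\le G_{l,s}\le1$ when $p_l\ge2s$. Therefore
\begin{equation}\label{eq:G}
|G_{l,s}(\zeta)-G_{l,s}(\zeta')|\le\min\Big\{\frac{|\zeta-\zeta'|}s,\ \frac{p_l}{2s},\ 1\Big\}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $R$ denote the right side in Lemma~\ref{lem:shift}(ii). The test functions satisfy
\begin{equation}\label{eq:refine}
g_{2s}=g_s+\tfrac12g_s(\cdot-s)+\tfrac12g_s(\cdot+s),\qquad f_{2s}=f_s+\tfrac12g_s(\cdot-s).
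\end{equation}
The first identity gives $|\mc D(g_s)|\le\frac12|\mc D(g_{2s})|+\frac12R$ for $1\le s\le H/2$. For $H/2<s\le H$, inequality \eqref{eq:G} gives $|\mc D(g_s)|\le\sum_lp_l/H\le1$. By induction from large scales to small ones,
\[
|\mc D(g_s)|\le1+R\qquad(1\le s\le H).
\]
The second identity in \eqref{eq:refine} now gives $\mc D(f_{2s})\le\mc D(f_s)+\frac12+R$. Every $s\in[1,H]$ is reached from $[1,2)$ by at most $\log_2H$ doublings. Lemmas~\ref{lem:mw} and \ref{lem:shift}(i) therefore yield
\[
\mc E^*\le C\Lambda\big(\eta\,\mc E^*+d\Lambda/\eta\big).
\]
With $\eta=1/(2C\Lambda)$ for this constant $C\ge1$, the term in $\mc E^*$ can be moved to the left, and we obtain
\[
\mc E^*\le Cd\Lambda^3 .
\]
By Lemmas~\ref{lem:tail} and \ref{lem:gap}, $\sum_lv_l\le C+C\mc E^*\log H\le Cd\Lambda^4$. This holds in every recurrent class, which proves the first claim.

For the second claim, there are countably many pairs consisting of a restart time and a rational target. The bound holds almost surely for the run that each pair would generate. By Proposition~\ref{prop:adaptive}, the adaptive policy eventually follows one of these runs, with $\mu_{\min}\ge\lambda_{\min}$.
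\end{IEEEproof}

\subsection{Consequences}

Theorem~\ref{thm:main} implies that all but $Cd\epsilon^{-2}\log^4(4L/\lambda_{\min})$ links have an inter-service time whose standard deviation is at most $\epsilon$ times its mean. Together with Lemma~\ref{lem:rank}, it gives the following.

\begin{corollary}\label{cor:switch}
Consider an $N\times N$ switch, or a network with $N$ nodes and node-exclusive interference. For every $\bs\lambda\in\Int(\mc R)$, the Adaptive DRS Algorithm stabilizes the system and almost surely achieves
\[
\frac1L\sum_{l=1}^L\frac{\bE[\ol I_l^2]}{(\bE[\ol I_l])^2}\le1+C\,\frac NL\log^4\frac{4L}{\lambda_{\min}} .
\]
\end{corollary}

We can also address the question, raised in \cite{LLE}, of the right lower bound under asymmetric traffic. Following the rate relaxations of \cite{KSM,TKM}, define
\[
J_{\mathrm{LB}}\triangleq\min\Big\{\sum_l\beta_l\lambda_l/\mu_l:\ \bs\mu\in\mc R,\ \bs\mu\ge\bs\lambda\Big\}.
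\]

\begin{corollary}\label{cor:objective}
In a non-fading network with $\bs\lambda\in\Int(\mc R)$, every stabilizing policy has $J\ge J_{\mathrm{LB}}$. For a suitable target depending on $\bs\lambda$ and $\bs\beta$, the DRS Algorithm stabilizes the system and almost surely achieves
\[
J\le J_{\mathrm{LB}}+C\,\|\bs\beta\|_\infty\,d\,\log^4\frac{4L}{\lambda_{\min}} .
\]
\end{corollary}
\begin{IEEEproof}
The lower bound follows from \eqref{eq:J} and $v_l\ge0$. For the upper bound, mix a minimizer with an interior point that strictly dominates $\bs\lambda$. This shows that rational interior points $\bs\mu>\bs\lambda$ come arbitrarily close to the minimum. Apply Theorem~\ref{thm:main} at such a point, and use $\lambda_l/\mu_l\le1$ in \eqref{eq:J}.
\end{IEEEproof}

For example, consider a switch with $\beta_l=1$ and $\lambda_{\min}\ge a/N$ for a fixed $a>0$. The Cauchy--Schwarz inequality gives $J_{\mathrm{LB}}\ge aN^2$. The DRS Algorithm is then within a factor $1+O(N^{-1}\log^4N)$ of the best stabilizing policy, at every supportable load.

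\section{Conclusion}

We showed that, in any non-fading network, throughput optimality is compatible with a total normalized variance equal to the interference rank times a polylogarithmic factor in $L/\lambda_{\min}$. The dependence on the rank is optimal in the worst case. The guarantee is attained by a maximum-weight policy and does not deteriorate near the boundary of the capacity region. It gives nearly periodic service at almost all links of large switches and dense node-exclusive networks, provided the rates are at least inverse-polynomial.

Our bound concerns the sum over links, so a particular link may still be served irregularly. We have not optimized the constants or the power of the logarithm, and the bound is informative only when $L/d$ is large. Fading channels and the queueing delay of the policy are not analyzed here.

\appendices

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

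Fix a face $\mc F$ and delete the links outside its support. The capacity region of the remaining network is full-dimensional, so the normal cone of $\mc F$ has dimension $|\supp\mc F|-\dim\mc F$. The face contains a strictly positive point. By complementary slackness, every vector $\mb y$ in the cone is thus a combination of constraints other than nonnegativity, with coefficients given by any optimal dual solution of $\max_{\mb x\in\mc R}\mb y\cdot\mb x$.

A single-hop network has one such constraint, and a switch has $2N$ by Birkhoff's theorem. For a perfect graph, the constraints of the maximal cliques suffice \cite[Ch.~65]{Schrijver}. In a network of $k$ cells, all these constraints are linear functions of the $k$ total rates of the cells. This proves the first three claims.

The matching polytope is described by nonnegativity, the node constraints, and the constraints of odd sets of at least three nodes. Moreover, there is always an optimal dual solution whose odd sets form a laminar family \cite[Ch.~25]{Schrijver}. Such a family has fewer than $N$ members. The normal cone therefore lies in a finite union of subspaces of dimension at most $2N$, which proves the last claim.

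\section{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}

Let $\epsilon>0$ be maximal with $\bs\lambda+\epsilon\mb 1\in\mc R$. Let $\tau$ be the first time from which $\|\hat{\bs\lambda}[t]-\bs\lambda\|_\infty\le\epsilon/100$ holds forever. Hoeffding's inequality gives $\bE[\tau]<\infty$. Since $\mc R$ is closed under decreasing the coordinates within $\mathbb R_+^L$, for $t\ge\tau$ we have
\[
|\hat\epsilon[t]-\epsilon|\le0.01\epsilon,\qquad
\big\|\hat{\bs\mu}[t]-\bs\lambda-\tfrac12\epsilon\mb 1\big\|_\infty\le0.015\epsilon .
\]
Any two of these vectors $\hat{\bs\mu}[t]$ are within $0.03\epsilon$ of each other. Hence there is at most one start or restart from time $\tau$ on. Every target used from that time on satisfies
\[
\bs\lambda+0.2\epsilon\mb 1\le\bs\mu\le\bs\lambda+0.8\epsilon\mb 1 .
\]
These targets lie in a compact subset of $\Int(\mc R)$. By Proposition~\ref{prop:bounded}, link $l$ receives at least $(\lambda_l+0.2\epsilon)n-c$ services in any $n$ consecutive slots after $\tau$, for a deterministic constant $c$. Thus \eqref{eq:lindley} holds with $\lambda_l+0.2\epsilon$ in place of $\mu_l$ and an additional term $(A_{\max}+1)\tau$. Taking expectations proves stability.

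\section{Proof of Lemma~\ref{lem:price}}\label{app:price}

Let $W=\sigma(\mb y)=\sigma(\mb y^+)$, and consider the nonempty polytope
\[
P(\mb y)\triangleq\{\mb h\ge\mb y^+:\ \mb h\cdot\mb S\le W\text{ for all }\mb S\in\mc S\}\subseteq[0,W]^L .
\]
Define $\mb h=\mb h(\mb y)$ as the Euclidean projection of $(W+1)\mb 1$ onto $P(\mb y)$. This map is semialgebraic, hence measurable, and it has the first two properties.

Put $\mb c\triangleq(W+1)\mb 1-\mb h>0$ and $\mc F\triangleq\{\mb x\in\mc R:\mb h\cdot\mb x=W\}$. The optimality conditions for the projection provide $\alpha>0$ and $\bs\nu$ such that
\begin{equation}\label{eq:kkt}
\bs\nu\ge0,\qquad\nu_l=0\ \text{ whenever }h_l>y_l^+,\qquad(\mb c+\bs\nu)/\alpha\in\mc F .
\end{equation}
Keep $\alpha$ fixed, and choose $\bs\nu$ to be a vertex of the polytope defined by \eqref{eq:kkt}. The point $(\mb c+\bs\nu)/\alpha$ is strictly positive. It therefore lies in the relative interior of a face $\mc F'\subseteq\mc F$ of $\mc R$ with full support, and $\dim\mc F'\ge L-d$.

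If $\bs\nu$ had more than $d$ positive entries, some nonzero vector $\mb w$ supported on these entries would be parallel to $\mc F'$. Both $\bs\nu+\epsilon\mb w$ and $\bs\nu-\epsilon\mb w$ would then satisfy \eqref{eq:kkt} for small $\epsilon$, which is impossible at a vertex. Hence $|\supp\bs\nu|\le d$.

Let $B$ be the union of $\supp\bs\nu$ and a schedule attaining $\sigma(\mb y)$. Then $|B|\le2d$ and $\sigma(\mb y^B)=W$. The point $\mb h$ belongs to $P(\mb y^B)$, and \eqref{eq:kkt} remains true with $\mb y^B$ in place of $\mb y$. Since the optimality conditions are sufficient, $\mb h(\mb y^B)=\mb h$.

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Since $\bs\mu\in\mc R$, the scheduling rule gives $\mb y\cdot\bs\mu\le\mb y\cdot\mb S$, that is,
\begin{equation}\label{eq:drift}
\mb b\cdot\bs\mu\le\mb b\cdot\mb S+\sum_lp_l(X_l+\phi_l)(S_l-\mu_l).
\end{equation}
The average drift of $X_l^2$ is zero, so $\avg{X_l(S_l-\mu_l)}=\frac12\mu_l(1-\mu_l)$. Also $\avg{\phi_l(S_l-\mu_l)}\le\mu_l$. The sum in \eqref{eq:drift} thus has average at most $3L/2$.

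Let $U_l\triangleq\mu_l(\ol I_l-1)$. In an inter-service interval of length $I$, the TSLS takes the values $0,\dots,I-1$, the last one in the slot of the service. Hence
\[
\avg{b_lS_l}=\gamma\bE[U_l^2],\qquad\avg{b_l\mu_l}\ge\tfrac13\gamma\bE[U_l^3].
\]
Substituting into \eqref{eq:drift} and using $U^2\le U^3/6+36$, we obtain $\sum_l\bE[U_l^3]\le CL/\gamma=CL^4$. By H\"older's inequality,
\[
\avg{\mb b\cdot\mb S}\le\gamma L^{1/3}(CL^4)^{2/3}\le C .
\]
If $\ol I_l>H$, then $U_l\ge\mu_lH\ge L^4$ and $0\le\mu_l\ol I_l-1\le U_l$. In that case $(\mu_l\ol I_l-1)^2\le U_l^3/L^4$, and the second claim follows.

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

We omit the index $l$. Consider consecutive services at times $\tau$ and $\tau+I$. We find a contribution of order $p(\mu I-1)^2$ to the integral $\iint e(t,s)\,dt\,ds/s$.

\emph{Case $I\le16p$.} Let $t\in[\tau-18p,\tau-17p]$. Both services then have $u\in[17p,34p]$. Their forecasts differ by exactly $p$, so one of them satisfies
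\[
|z-u|\ge\kappa\triangleq|I-p|/2,\qquad\text{where }\kappa\le8p .
\]
For this service $u,z\ge0$, and it contributes $|z-s|/s$ to $e(t,s)$ whenever $s$ lies strictly between $u$ and $z$. Restrict to the values of $s$ that are also within $\kappa/2$ of $u$. They form an interval of length $\kappa/2$ inside $[13p,38p]\subseteq[1,H]$, on which $|z-s|\ge\kappa/2$. Integrating over these $s$ and $t$ gives at least $p(\mu I-1)^2/C$. The term of each service is used for at most two inter-service intervals.

\emph{Case $16p<I\le H$.} Let $t\in(\tau,\tau+I/2)$ and $s\in[I/4,I/2]$. There is no service in $[t,t+s)$, so
\[
e(t,s)=\sum_jf_s(z_j(t))\ge\frac{\mu s}2-1\ge\frac{\mu s}4 .
\]
Integrating over these $s$ and $t$ gives at least $\mu I^2/32\ge p(\mu I-1)^2/32$. The ranges of $t$ for different intervals are disjoint.

Inter-service intervals occur at rate $1/p$. Averaging over time in each case and adding the two bounds proves the lemma.

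\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

We use the following consequence of Jensen's inequality, valid for finitely many random variables $Z_i$ and $\theta>0$:
\begin{equation}\label{eq:max}
\bE\big[\max_iZ_i\big]\le\frac1\theta\log\sum_i\bE\big[e^{\theta Z_i}\big].
\end{equation}

\subsection{Encoding the Prices}

Condition on the state $(\mb X,\mb T)$ at the start $t_0$ of a frame, and fix $t$ with $\bar t$ in that frame. Each of $X_l[\bar t]$ and $T_l[\bar t]$ has at most $F$ possible values. Thus $y_l[\bar t]-p_l\phi_l$ belongs to a list of at most $F^2$ numbers that does not depend on the dithers of the frame.

A \emph{code} consists of a set $B$ of at most $2d$ links and one list entry for each link in $B$. There are at most
\[
(1+LF^2)^{2d}\le e^{Cd\Lambda}
\]
codes. A code determines a candidate for $\mb y^B$, and hence a candidate price vector $\mb h(\mb y^B)$, as a function of $(\phi_l)_{l\in B}$ alone. By Lemma~\ref{lem:price}, the actual price vector $\mb h[\bar t]$ is always one of the candidates.

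Modulo one, $X_l[\bar t]$ equals $X_l[t_0]+\mu_l(\bar t-t_0)$, whatever the schedule has been. By \eqref{eq:z}, the \emph{set} of forecasts of link $l$ is therefore
\begin{equation}\label{eq:set}
\{z_{l,j}(t):j\in\mathbb Z\}=h_l[\bar t]-p_l\phi_l-p_lX_l[t_0]-(t-t_0)+p_l\mathbb Z .
\end{equation}
Fix a code, condition on $(\phi_l)_{l\in B}$, and use its candidate prices in \eqref{eq:set}. The sets for $l\notin B$ are then independent, uniformly random translates of $p_l\mathbb Z$.

\subsection{Proof of Part (i)}

Let $n_l\le2$ be the number of points of \eqref{eq:set} in $[0,2)$. For a fixed code and $l\notin B$, we have $\bE[n_l]=2\mu_l$, and so $\bE[e^{n_l}]\le1+8\mu_l$. The sum of $n_l$ over $l\notin B$ thus has exponential moment at most $e^{8d}$. The links in $B$ contribute at most $4d$. By \eqref{eq:max}, the actual counts satisfy $\bE[\sum_ln_l]\le Cd\Lambda$. This proves the claim, since $0\le f_s\le\mb 1_{[0,2)}$.

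\subsection{Proof of Part (ii)}

Invariance of the average under time shifts gives, for $c\in\{0,s\}$,
\begin{equation}\label{eq:diff}
\mc D(g_s(\cdot+c))-\mc D(g_s(\cdot+c-s))=\Big\langle\sum_l\xi_l\Big\rangle,
\end{equation}
where
\[
\xi_l(t)\triangleq G_{l,s}\big(z_{l,0}(t+s)+c\big)-G_{l,s}\big(z_{l,0}(t)+c-s\big).
\]
These two values of $c$ give the two differences in the lemma. By \eqref{eq:G}, $|\xi_l|\le1$. The times for which $\lceil t\rceil$ and $\lceil t+s\rceil$ lie in different frames therefore contribute at most $L(s+1)/F\le1$ in absolute value to \eqref{eq:diff}. From now on, assume that these slots lie in the same frame. Put
\[
\Delta_l\triangleq h_l[\lceil t+s\rceil]-h_l[\lceil t\rceil],\qquad m_l\triangleq\min\{|\Delta_l|,s\}.
\]
Suppose that a service has the values $(u,z)$ at time $t$. By \eqref{eq:z} and the update of $X_l$, its values at time $t+s$ are
\begin{equation}\label{eq:move}
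u'=u-s,\qquad z'=z-s+\Delta_l .
\end{equation}
Define
\[
\mc I_l\triangleq\begin{cases}[s+m_l/2,\ s+m_l)&\text{if }\Delta_l<0,\\[2pt] [s-m_l,\ s-m_l/2)&\text{if }\Delta_l\ge0,\end{cases}
\qquad Y_l\triangleq\frac{m_l}s\,\big|\{j:z_{l,j}(t)\in\mc I_l\}\big| .
\]

\emph{Step 1: price changes cause forecast errors.} We claim that
\begin{equation}\label{eq:Y}
Y_l\le2e_l(t,s)+2e_l(t,H)+2e_l(t+s,H).
\end{equation}
Call a service \emph{early} at a given time if $u<0\le z$ at that time. Consider a service with $z\in\mc I_l$ at time $t$.

If $\Delta_l<0$, then $z'<0$, and so $u<s$ by \eqref{eq:sign}. Either the service is early at time $t$, or $0\le u<s$ and it contributes at least $m_l/(2s)$ to $e_l(t,s)$.

If $\Delta_l\ge0$, then $0\le z<s$ and $z'\ge0$. Either $0\le u<s$ and the service is early at time $t+s$, or it contributes at least $m_l/(2s)$ to $e_l(t,s)$.

Suppose that $n$ of these services fall under the early alternative. Then $n\le s/(2p_l)+1$. At the relevant time, which is $t$ or $t+s$, the $n$ services with the smallest nonnegative forecasts are also early. Their forecasts are below $np_l\le s/2+p_l\le H/2$. Each of them contributes at least $1/2$ to $e_l(\cdot,H)$ at that time. Since $m_l/s\le1$, this proves \eqref{eq:Y}.

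\emph{Step 2: concentration.} By \eqref{eq:set} and \eqref{eq:move}, given the state at the start of the frame, $\xi_l$ and $Y_l$ are functions of $\phi_l$ and the two prices of link $l$. Fix one code for each of the two slots, and let $B$ be the union of their sets of links. Condition on $(\phi_l)_{l\in B}$, and evaluate $\xi_l$ and $Y_l$ with the candidate prices. Then $\Delta_l$ and $m_l$ are fixed, and the pairs $(\xi_l,Y_l)$ for $l\notin B$ are independent.

For such a link, the count in $Y_l$ has mean $\mu_lm_l/2$ and takes at most two adjacent integer values. Hence
\[
\bE[Y_l]=\frac{\mu_lm_l^2}{2s},\qquad|Y_l-\bE[Y_l]|\le1,\qquad\Var(Y_l)\le\bE[Y_l].
\]
Also, $\xi_l=G_{l,s}(\zeta+\Delta_l)-G_{l,s}(\zeta)$ with $\zeta$ uniform modulo $p_l$. It has mean zero, and $|\xi_l|\le m_l/s$ by \eqref{eq:G}. It is nonzero with probability at most $4\mu_ls$, because $g_s$ is supported on an interval of length $2s$. Thus $\bE[\xi_l^2]\le8\bE[Y_l]$.

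Fix either sign and let $\omega_l\triangleq\pm\xi_l-\eta Y_l$. Then
\[
\bE[\omega_l]=-\eta\bE[Y_l],\qquad|\omega_l-\bE[\omega_l]|\le2,\qquad\Var(\omega_l)\le18\bE[Y_l].
\]
Take $\theta=\eta/18$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
\bE\big[e^{\theta\omega_l}\big]\le\exp\big((-\theta\eta+18\theta^2)\bE[Y_l]\big)=1 .
\]
By independence, $\sum_{l\notin B}\omega_l$ satisfies the same bound, and it remains true after averaging over $(\phi_l)_{l\in B}$. The links in $B$ add at most $4d$ to the sum. There are at most $e^{Cd\Lambda}$ pairs of codes, and one pair gives the actual prices. By \eqref{eq:max}, the actual variables therefore satisfy
\[
\bE\Big[\pm\sum_l\xi_l\Big]\le\eta\,\bE\Big[\sum_lY_l\Big]+\frac{Cd\Lambda}\eta .
\]
Average over the state at the start of the frame and over $t$, and apply \eqref{eq:Y}. The absolute value of \eqref{eq:diff} is then at most $6\eta\,\mc E^*+Cd\Lambda/\eta$, as required.

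\end{document}
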